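# A VC inequality in the number of selected variables, with an application to Lasso in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural risk minimization (SRM) would suit Lasso well if the Vapnik–Chervonenkis (VC) dimension could be taken to be the number $h$ of selected variables. Classical VC theory does not allow this, because searching among $p$ candidates raises the dimension to about $h\ln p$. We show that Lasso does not pay for its search. If the response has an independent Gaussian component, Vapnik's moment condition alone yields a bound on the generalization error in terms of the training error and the observed $h$. There is no restriction on $p$, on sparsity, or on the dependence among regressors. In a linear model, once the in-sample prediction error is a small fraction of the noise variance, it bounds the out-of-sample prediction error up to a constant and a small remainder, without a restricted eigenvalue condition. Consequently, SRM is consistent whenever some candidate penalty is consistent in sample. The results hold for every convex penalty, with $h$ the degrees of freedom. Examples show that our worst-case rate is optimal and that forward selection admits no such bound.

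## 1. Introduction

A model selected from many candidates usually fits the sample better than it fits the population. Measuring this overfitting is a basic task in high-dimensional data analysis. For a linear model fixed in advance, overfitting is governed by the number of regressors relative to the sample size $n$. For a model chosen from the data it also depends on the extent of the search. With enough candidates, a single well-chosen regressor can fit pure noise.

The Lasso of Tibshirani (1996) searches and shrinks at the same time. Given $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$, it solves

$$
b_\lambda\in\operatorname*{argmin}_b\ \frac1n\|Y-Xb\|^2+\lambda\|b\|_1 ,
\tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm. When the regressors are held fixed and only the Gaussian noise is redrawn, the two effects cancel: the degrees of freedom equal the expected number of selected variables (Zou et al., 2007; Tibshirani and Taylor, 2012). This identity says nothing about new values of the regressors, which are what matter for generalization ability.

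Xu, Hong and Fisher (2016) study the generalization ability of Lasso through VC theory. Their starting point is the inequality

$$
\mathcal R(b)\le\frac{\mathcal R_n(b)}{(1-\sqrt\epsilon)_+},\qquad
\epsilon=\frac{h\ln(n/h)+h-\ln\eta}{n},
\tag{2}
$$

between the generalization error $\mathcal R$ and the training error $\mathcal R_n$, at confidence $1-\eta$ (see also Cherkassky et al., 1999). They treat the Lasso path as a structure in which a larger penalty means fewer variables and hence a smaller $h$. Their aim is consistency under assumptions like those of ordinary least squares.

VC theory does not justify this choice of $h$. The class of all models with $h$ variables has dimension of order $h\ln(ep/h)$ (Abramovich and Grinshtein, 2019). The classical bound is therefore empty once that quantity exceeds $n$.

In this paper we determine how far the choice can be justified. There are three main results, and $p$ appears in none of them.

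- **Theorem 1** is a bound of the form (2) for every distribution of the regressors with finite second moments. Its complexity term is $h/n$, and it has a remainder for large prediction errors.
- **Theorem 2** removes the remainder under Vapnik's moment condition. For bounded training error, overfitting vanishes as $h/n\to0$. The worst-case rate is logarithmic, and Proposition 2 shows that it is attained.
- **Theorem 3** shows that in a linear model a small in-sample prediction error controls the out-of-sample prediction error, with leading constant one and a remainder of order $((h+\ln n)/n)^2$.

The corollaries give a regime in which (2) holds exactly as written, the consistency of SRM, and an oracle inequality.

The proof compares two perturbations of the data. Redrawing the noise changes the fit little when $h$ is small. We show that exchanging a sufficiently small fraction of the observations is a weaker perturbation than redrawing the noise. An estimator that could memorize which observations it had seen could therefore also fit the noise, and this would be visible in $h$.

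Section 2 develops the general inequality. Section 3 applies it under the moment condition and discusses earlier work. Section 4 gives the counterexamples and Section 5 concludes. All proofs are in Appendix 1, and Appendix 2 states the SRM algorithm.

## 2. Generalization ability, structural risk minimization and variable search

### 2.1 Generalization ability and overfitting

We observe $n\ge3$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where

$$
y=m+u,\qquad u\sim N(0,\sigma^2)\ \text{is independent of }(x,m),\qquad \sigma>0 .
\tag{3}
$$

The pair $(x,m)$ has any distribution with finite second moments. Since $m$ need not be a function of $x$, it may contain omitted variables and additional noise that is heteroskedastic or heavy-tailed. We also write $m$ and $u$ for the sample vectors, and put $e(b)=Xb-m$.

The estimator $\hat b$ is any measurable minimizer of

$$
\|Y-Xb\|^2+\Lambda(b).
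\tag{4}
$$

Here $\Lambda:\mathbb R^p\to[0,\infty]$ is a proper convex penalty, fixed in advance, for which the minimum is always attained. Lasso is the case $\Lambda=n\lambda\|\cdot\|_1$.

**Definition 1.** The *generalization error* and the *training error* are

$$
\mathcal R(b)=\mathbb E(y-x^Tb)^2,\qquad \mathcal R_n(b)=\|Y-Xb\|^2/n .
$$

The *out-of-sample* and *in-sample prediction errors* are

$$
\mathcal E(b)=\mathbb E(x^Tb-m)^2=\mathcal R(b)-\sigma^2,\qquad \mathcal E_n(b)=\|e(b)\|^2/n .
$$

For $a>0$, the *tail error* is $T_a(b)=\mathbb E(|x^Tb-m|-a\sigma)_+^2$. These expectations are over a new observation. The *observed dimension* is

$$
h=\operatorname{tr}\,\partial(X\hat b)/\partial Y\in[0,n].
$$

For Lasso, $h$ is almost surely the rank of the selected columns, whichever solution is used (Tibshirani and Taylor, 2012, Theorem 2 and its proof). It is thus at most the number of selected variables. When the argument of an error is omitted, it is $\hat b$.

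### 2.2 Structural risk minimization and the observed dimension

We begin with two facts about the noise, both valid conditionally on $(X,m)$. The first is an exponential version of the identity of Stein (1981).

**Lemma 1.** *For $0<s\le1/2$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$
|u^Te(\hat b)-\sigma^2h|\le s(\sigma^2h+n\mathcal E_n)+\sigma^2t/s .
$$

The second says that a solution with small $h$ remains nearly optimal when the noise is redrawn.

**Definition 2.** Let $F_g$ be the objective (4) with $Y$ replaced by $m+\sigma g$, where $g\sim N(0,I_n)$. The *regret* of $b$ is

$$
D(b)=\mathbb E_g\big[F_g(b)-\min F_g\big].
$$

**Lemma 2.** *For $t\ge1$, with probability at least $1-2e^{-t}$, we have $D(\hat b)\le\sigma^2(7h+27t)$.*

The central step passes from new noise to new regressors. In this section $C$ denotes a universal constant, and

$$
K_a=a/\mathrm P\{N(0,1)>2a\}.
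$$

**Proposition 1.** *For $a>0$, $0<s<1$ and $t\ge\ln n$, with probability at least $1-e^{-t}$,*

$$
\mathcal E-\mathcal E_n\le 3T_a+s(\mathcal E+\mathcal E_n)+16K_a\frac{D(\hat b)}n+CK_a^2\frac{\sigma^2t}{sn}.
\tag{5}
$$

Combining these statements gives the VC inequality. Put

$$
\omega=\frac hn+\sqrt{\frac{\ln(n/\eta)}n},
$$

and read a ratio with denominator zero as $+\infty$.

**Theorem 1.** *Under (3), for $a>0$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$
\mathcal R(\hat b)\le\frac{\mathcal R_n(\hat b)+3T_a(\hat b)}{\big(1-Ce^{7a^2}\omega\big)_+}.
\tag{6}
$$

If prediction errors are bounded by $a\sigma$, the tail error is zero. Then (6) has the form of (2), with complexity term $h/n$ in place of $\sqrt{h\ln(n/h)/n}$. Section 4 shows that a factor exponential in $a^2$ is unavoidable.

## 3. Generalization ability and consistency of Lasso-type estimators in any dimension

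### Assumptions

**A1.** The sample is i.i.d. from (3).

**A2.** There are $r>1$ and $\tau<\infty$ such that, for all $b$,

$$
\big(\mathbb E|y-x^Tb|^{2r}\big)^{1/r}\le\tau\,\mathbb E(y-x^Tb)^2 .
$$

**A3.** The linear model is correct: $m=x^T\beta$ for some $\beta\in\mathbb R^p$.

A2 is the moment condition of Vapnik (1998), also used by Xu et al. (2016). It is invariant under invertible linear changes of the regressors, so it places no restriction on their correlations. A3 does not require $\beta$ to be sparse or unique, and it is not needed for the next theorem.

**Theorem 2.** *Assume A1 and A2, and let $M\ge1$. There is $C=C(r,\tau,M)$ such that the following holds with probability at least $1-\eta$. If $\mathcal R_n(\hat b)\le M\sigma^2$ and $\omega<1$, then*

$$
\mathcal R(\hat b)\le\frac{\mathcal R_n(\hat b)}{\big(1-C\{\ln(1/\omega)\}^{1-r}\big)_+}.
\tag{7}
$$

Thus a Lasso fit with bounded training error and $o(n)$ selected variables does not overfit asymptotically, however many candidates it searched. The rate in (7) cannot be improved in general. Much more is true when the fit is accurate.

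**Theorem 3.** *Assume A1–A3. Let $M\ge1$, $0<\alpha<1$ and $t=\ln(n/\eta)$. There are $c,C>0$, depending only on $(r,\tau,M,\alpha)$, such that both statements below hold with probability at least $1-\eta$.*

*(i) If $\mathcal E_n\le M\sigma^2$ and $h+t\le cn$, then*

$$
\mathcal E\le(1+\alpha)\,\mathcal E_n+C\sigma^2\Big(\frac{h+t}n\Big)^2 .
\tag{8}
$$

*(ii) If $\mathcal E_n\le c\sigma^2$ and $t\le cn$, then, with $\Sigma=\mathbb E\,xx^T$,*

$$
(\hat b-\beta)^T\Sigma(\hat b-\beta)\le\frac Cn\|X(\hat b-\beta)\|^2+C\sigma^2\Big(\frac tn\Big)^2 .
\tag{9}
$$

An inequality such as (9) is usually obtained by bounding a restricted eigenvalue over a whole cone, which requires sparsity and a limit on $p$. Theorem 3 shows that it holds automatically in the direction of the estimation error. Any fixed-design bound that puts $\mathcal E_n$ below $c\sigma^2$, for any convex penalty, therefore becomes a random-design bound.

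In the next two corollaries $n\to\infty$, while $r$, $\tau$ and $\sigma$ are fixed. The dimension, the distribution and the penalty may change arbitrarily with $n$. The first concerns (2) with its original constants.

**Corollary 1.** *Assume A1–A3 and $\mathcal E_n=O_P(n^{-1/(2r)})$. Then (2) holds for $\hat b$, with $\eta=1/n$ and the observed dimension $h$, with probability tending to one.*

Now let $\lambda$ range over a preset grid whose size is at most polynomial in $n$. Let $\hat\lambda$ minimize the right-hand side of (2) at $b_\lambda$, with $\eta=1/n$ and $h=h_\lambda$. This rule requires neither a test set nor knowledge of $\sigma$.

**Corollary 2.** *Assume A1–A3. If $\min_\lambda\mathcal E_n(b_\lambda)\to0$ in probability, then $h_{\hat\lambda}/n\to0$ and $\mathcal R(b_{\hat\lambda})\to\sigma^2$ in probability.*

If the eigenvalues of $\Sigma$ are bounded away from zero, it follows that $\|b_{\hat\lambda}-\beta\|\to0$. When $\sigma$ is known, a criterion of Mallows type also gives a rate.

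**Corollary 3.** *Assume A1–A3 and fix $0<\alpha<1$. Let $\tilde\lambda$ minimize $\mathcal R_n(b_\lambda)+(2+\alpha)\sigma^2h_\lambda/n$ over a preset grid of $J$ values. Put*

$$
t=\ln(nJ/\eta),\qquad \mathcal E_*=\min_\lambda\{\mathcal E_n(b_\lambda)+\alpha\sigma^2h_\lambda/n\}.
$$

*There are $c,C>0$, depending only on $(r,\tau,\alpha)$, such that with probability at least $1-\eta$,*

$$
\mathcal E_*/\sigma^2+t/n\le c\quad\Longrightarrow\quad
\mathcal R(b_{\tilde\lambda})-\sigma^2\le(1+\alpha)\mathcal E_*+C\sigma^2t/n .
$$

### Connection to previous work

The theory of degrees of freedom concerns fixed regressors (Stein, 1981; Zou et al., 2007; Tibshirani and Taylor, 2012; Bellec and Zhang, 2021). Rosset and Tibshirani (2020) analyze the additional error that arises when the regressors are random. Our results bound that additional error. Chetverikov et al. (2021) use degrees of freedom to show that an accurate Lasso fit is sparse, with bounds that involve $\ln p$.

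The closest results estimate $\mathcal R$ by $\mathcal R_n/(1-h/n)^2$ (Bayati et al., 2013; Miolane and Montanari, 2021; Bellec, 2023). They are two-sided and cover $h$ proportional to $n$, so they are more precise than ours where they apply. They assume Gaussian regressors and mainly treat bounded $p/n$. We assume only A2, and Proposition 2 shows that in this generality their formula can have an error of logarithmic order even when $h=1$.

Rudelson and Zhou (2013), Oliveira (2016) and Lecué and Mendelson (2017) compare sample and population norms uniformly over sparse vectors or cones. This requires $n$ to exceed the sparsity times a logarithm of $p$. Kur et al. (2023) study convex least squares under random design using isometry conditions on the class. Inequality (9) needs no uniform comparison. For Lipschitz regression, the preprint arXiv:2612.35456 also exploits the tails of the noise, in an argument that deletes one observation.

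Several ingredients of the proofs are known.

- The regret is an offset Gaussian complexity, related to those of Liang et al. (2015) and to the local complexities of Bartlett et al. (2005).
- Ghost samples of unequal size appear in Devroye (1982). Relative entropy over sample splits is used by Catoni (2007) and Steinke and Zakynthinou (2020).
- Lemma 1 uses the Gaussian change of variables formula (Ramer, 1974).

The new step is to generate the ghost sample from the upper tail of the noise. Ordinary symmetrization and contraction multiply the noise by a constant, and this is costly for Lasso. In an orthogonal design with $p=n$, no signal and the universal threshold, doubling the noise raises the number of selected variables from $O(1)$ to about $n^{3/4}$. Our comparison works at the actual noise level, where the complexity is observed.

## 4. Counterexamples

The shrinkage in Lasso is essential. Let $m=0$ and $x\sim N(0,I_p)$. The columns of $X$ have independent uniform directions, so for $p$ large enough one of them is almost parallel to $Y$. One step of forward selection then has training error close to zero, while its generalization error is at least $\sigma^2$. Theorem 2 therefore has no analogue for forward selection with $h$ the number of selected variables. This is an extreme case of the search effect studied by Tibshirani (2015).

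Lasso itself can memorize a rare subpopulation, provided that its bias there lies beyond the reach of the noise.

**Proposition 2.** *For every $r>1$ there are a constant $\tau$, a sequence of models satisfying A1–A3 with $\sigma=1$, and deterministic penalties $\lambda_n$ with the following properties. With probability tending to one, the Lasso solution is unique, selects one variable and has $\mathcal R_n\le3$. Moreover,*

$$
\mathcal R-\mathcal R_n=\big(\tfrac34+o_P(1)\big)(16\ln n)^{1-r}.
$$

*For $a=4\sqrt{\ln n}$ we also have $T_{a+2}=0$ with probability tending to one.*

Take $\eta=1/n$. Then $\ln(1/\omega)\sim\frac12\ln n$, so the rate in Theorem 2 is attained and (2) fails. Thus Corollary 1 needs some accuracy condition. The last assertion shows that $e^{7a^2}$ in Theorem 1 cannot be replaced by $e^{c a^2}$ with $c<1/32$.

## 5. Conclusion

The number of variables selected by Lasso controls its overfitting on new observations, with no charge for the number of candidates. Vapnik's moment condition suffices for this, and the worst-case rate under that condition is logarithmic. For accurate fits in a linear model, in-sample error controls out-of-sample error, and SRM with the observed dimension is consistent.

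The results have limits. They use an independent Gaussian component in the response, and Theorem 3 takes the whole error to be Gaussian. The penalty must be fixed or chosen from a preset grid, which excludes sample-dependent rescaling of the columns. The constants are large and have not been optimized. Extending the comparison to other smooth noise distributions and other convex losses is a natural next step.

## References

Abramovich, F., Grinshtein, V., 2019. High-dimensional classification by sparse logistic regression. *IEEE Transactions on Information Theory* 65.

Bartlett, P. L., Bousquet, O., Mendelson, S., 2005. Local Rademacher complexities. *Annals of Statistics* 33.

Bayati, M., Erdogdu, M. A., Montanari, A., 2013. Estimating LASSO risk and noise level. *Advances in Neural Information Processing Systems* 26.

Bellec, P. C., 2023. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference* 12.

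Bellec, P. C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Catoni, O., 2007. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Cherkassky, V., Shao, X., Mulier, F. M., Vapnik, V. N., 1999. Model complexity control for regression using VC generalization bounds. *IEEE Transactions on Neural Networks* 10.

Chetverikov, D., Liao, Z., Chernozhukov, V., 2021. On cross-validated Lasso in high dimensions. *Annals of Statistics* 49.

Devroye, L., 1982. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis* 12.

Kur, G., Putterman, E., Rakhlin, A., 2023. On the variance, admissibility, and stability of empirical risk minimization. *Advances in Neural Information Processing Systems* 36.

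Lecué, G., Mendelson, S., 2017. Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society* 19.

Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

Miolane, L., Montanari, A., 2021. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49.

Oliveira, R. I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

Ramer, R., 1974. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15.

*Risk and bias of least squares in convex and Lipschitz regression*, 2026. arXiv:2612.35456.

Rosset, S., Tibshirani, R. J., 2020. From fixed-X to random-X regression. *Journal of the American Statistical Association* 115.

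Rudelson, M., Zhou, S., 2013. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory* 59.

Stein, C. M., 1981. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

Steinke, T., Zakynthinou, L., 2020. Reasoning about generalization via conditional mutual information. *Conference on Learning Theory*.

Talagrand, M., 1996. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Tibshirani, R., 1996. Regression shrinkage and selection via the Lasso. *Journal of the Royal Statistical Society B* 58.

Tibshirani, R. J., 2015. Degrees of freedom and model search. *Statistica Sinica* 25.

Tibshirani, R. J., Taylor, J., 2012. Degrees of freedom in lasso problems. *Annals of Statistics* 40.

Vapnik, V. N., 1998. *Statistical Learning Theory*. Wiley.

Vitale, R. A., 2000. Some comparisons for Gaussian processes. *Proceedings of the American Mathematical Society* 128.

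Xu, N., Hong, J., Fisher, T. C. G., 2016. Model selection consistency from the perspective of generalization ability and VC theory with an application to Lasso. arXiv:1606.00142.

Zou, H., Hastie, T., Tibshirani, R., 2007. On the "degrees of freedom" of the lasso. *Annals of Statistics* 35.

## Appendix 1

By rescaling we take $\sigma=1$. For $t\ge\ln n$, a union bound over polynomially many events replaces $t$ by a constant multiple, which we absorb into the constants. We use three standard facts about a standard Gaussian vector $g$.

**(F1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$, and each one-sided deviation of $f(g)$ from its mean exceeds $\sqrt{2t}$ with probability at most $e^{-t}$. In dimension $n$, $\|g\|^2\ge n-2\sqrt{nt}$ with probability at least $1-e^{-t}$ (Boucheron et al., 2013).

**(F2)** Take finitely many vectors $V^j$ and constants $c_j$, and let $\phi$ act on each coordinate by a 1-Lipschitz function. Then

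$$
\mathbb E\max_j\{g^T\phi(V^j)+c_j\}\le\mathbb E\max_j\{g^TV^j+c_j\}.
$$

This is the Sudakov–Fernique inequality with equal means (Vitale, 2000).

**(F3)** A random vector with relative entropy $\kappa$ with respect to $g$ can be coupled with $g$ at mean squared distance at most $2\kappa$ (Talagrand, 1996).

**Proof of Lemma 1.** Fix $(X,m)$ and put

$$
G(b)=\|e(b)\|^2+\Lambda(b),\qquad \Phi(u)=\max_b\{2u^Te(b)-G(b)\},\qquad P(u)=e(\hat b).
$$

The function $\Phi$ is convex with gradient $2P$. Adding the optimality conditions at two points gives

$$
\|P(u)-P(u')\|^2\le(u-u')^T(P(u)-P(u')).
\tag{10}
$$

Hence $P$ is 1-Lipschitz. Almost everywhere, its Jacobian $H$ is symmetric, has eigenvalues in $[0,1]$, and has trace $h$.

For a fixed vector $v$ and $|s|\le1/2$, the map $u\mapsto u-s(P(u)-v)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian density gives

$$
\mathbb E\Big[\det(I-sH)\exp\big\{s\,u^T(P-v)-\tfrac12s^2\|P-v\|^2\big\}\Big]=1 .
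$$

Since $\ln\det(I-sH)\ge-sh-s^2h$, Markov's inequality shows that, with probability at least $1-e^{-t}$,

$$
s\{u^T(P-v)-h\}\le s^2\{h+\|P-v\|^2\}+t .
\tag{11}
$$

Take $v=0$ and both signs of $s$. ∎

The same argument applies to the residual $u-P(u)$, with $n-h$ in place of $h$.

**Proof of Lemma 2.** Let $Z=u^T(P(u)-P(0))$. By (10), $Z\ge\|P(u)-P(0)\|^2$. So (11), with $v=P(0)$ and $s=1/4$, gives $Z\le(5h+16t)/3$.

Put $\psi(u)=\Phi(u)-\Phi(0)-2u^TP(0)$. This function is convex and nonnegative, and its gradient is 2-Lipschitz. Therefore $\|\nabla\psi\|^2\le4\psi$, and $\sqrt\psi$ is 1-Lipschitz. Convexity also gives $\psi(u)\le2Z$. By (F1), with probability at least $1-e^{-t}$,

$$
\mathbb E\psi\le\big(\sqrt{\psi(u)}+\sqrt{2t}\big)^2+1\le2\psi(u)+5t .
$$

Definition 2 can be written as

$$
D(b)=\mathbb E_g\max_{b'}\{2g^Te(b')-G(b')\}+G(b).
\tag{12}
$$

Since $G(\hat b)=2u^TP(u)-\Phi(u)$, we obtain

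$$
D(\hat b)=\mathbb E\psi-\psi(u)+2Z\le4Z+5t\le7h+27t .\qquad∎
$$

**The ghost sample.** Let $\mathcal A$ be an event of positive probability for a sample of $n$ triples $(x_i,m_i,u_i)$. Fix $1\le k\le n$, and put $N=n+k$ and $\theta=k/N$.

Draw $N$ i.i.d. triples, denoted together by $z$. Independently draw $\delta\in\{0,1\}^N$ uniformly among the vectors with $k$ ones. The observations with $\delta_i=0$, taken in order, form the training set, and $b_\delta$ is the estimator computed from them. The other observations are ghosts.

Let $Q$ be the law of $(z,\delta)$ given that the training set lies in $\mathcal A$. Under $Q$, the ghosts are still i.i.d. from the population and independent of the training set.

Write $\mathbb E_z$ for expectation under $Q$ given $z$, and put $q_i=\mathbb E_z\delta_i$. Let $\kappa=\kappa(z)$ be the relative entropy of the conditional law of $\delta$ with respect to $\mathrm{Bernoulli}(\theta)^{\otimes N}$. A binomial variable with parameters $(N,\theta)$ equals its mode $k$ with probability at least $1/(N+1)$. The chain rule and Pinsker's inequality therefore give

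$$
\mathbb E_Q\kappa\le\ln\frac{N+1}{\mathrm P(\mathcal A)},\qquad \sum_i(q_i-\theta)^2\le\frac\kappa2 .
\tag{13}
$$

Let $\zeta$ be the upper $\theta$-quantile of $N(0,1)$, and let $\mu$ be the mean of $N(0,1)$ conditional on exceeding $\zeta$. As $\theta\le1/2$, we have $\mu\ge\max(\zeta,1/2)$. Below, maxima over $\delta$ range over its conditional support.

**Lemma 3.** *Fix $z$. For any $V=V(\delta)\in\mathbb R^N$, any real $W=W(\delta)$, and any $\phi$ as in (F2),*

$$
\mathbb E_g\max_\delta\{g^TV+W\}\ge
\mathbb E_zW+\frac\mu{1-\theta}\,\mathbb E_z\sum_i(\delta_i-\theta)\phi_i(V_i)
-\sqrt{2\kappa\,\mathbb E_z\|\phi(V)\|^2}.
$$

**Proof.** By (F2), replacing $V$ by $\phi(V)$ can only decrease the left side.

Given $\delta$, draw independent standard Gaussian variables $\tilde g_i$, conditioned to exceed $\zeta$ when $\delta_i=1$ and not to exceed it otherwise. If $\delta$ had the product Bernoulli law, $\tilde g$ would be standard Gaussian. Its actual relative entropy is therefore $\kappa$. Also,

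$$
\mathbb E(\tilde g_i\mid\delta)=\mu(\delta_i-\theta)/(1-\theta).
$$

Couple $\tilde g$ with $g$ by (F3). Bound the maximum below by its value at the coupled $\delta$, write $g=\tilde g+(g-\tilde g)$, and apply the Cauchy–Schwarz inequality to the second part. ∎

**Proof of Proposition 1.** Let $\pi_a=\mathrm P\{N(0,1)>2a\}$. If $n\pi_a<1$, then $K_a^2/n\ge2a^2$, and (5) follows from $\mathcal E\le2a^2+2T_a$. Otherwise take $k=\lfloor n\pi_a\rfloor$. Then $n/k\le2/\pi_a$ and $\mu\ge2a$.

Suppose that (5) fails with probability greater than $e^{-t}$. Choose a subevent $\mathcal A$, still of probability greater than $e^{-t}$, on which $\mathcal E$, $\mathcal E_n$ and $D$ are bounded. Form the ghost sample. For all $i\le N$, write

$$
e_i=e_i(\delta)=x_i^Tb_\delta-m_i,\qquad w_i=1-q_i .
$$

*Step 1: the penalty cancels.* In (12) for the training set of $\delta$, restrict the maximum to the estimators $b_{\delta'}$. Average over $\delta$, and move this average inside the maximum. This gives

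$$
\begin{aligned}
\mathbb E_zD\ge{}&\mathbb E_g\max_{\delta'}\Big\{\sum_iw_i\big(2g_ie_i(\delta')-e_i(\delta')^2\big)-\Lambda(b_{\delta'})\Big\}\\
&+\mathbb E_z\Big\{\sum_i(1-\delta_i)e_i^2+\Lambda(b_\delta)\Big\}.
\end{aligned}
$$

Define

$$
v(e)=\frac{e^2-(|e|-a)_+^2}{2a},\qquad v_i=v(e_i).
$$

The function $v$ is 1-Lipschitz, and $0\le v(e)\le|e|$. Apply Lemma 3 with $V_i=2w_ie_i$ and $\phi_i(V_i)=2w_iv_i$. The two averages of the penalty cancel, leaving

$$
\frac{2\mu}{1-\theta}\,\mathbb E_z\sum_iw_i(\delta_i-\theta)v_i
\le\mathbb E_zD+\mathbb E_z\sum_i(\delta_i-q_i)e_i^2+2\sqrt{2\kappa\,\mathbb E_z\|e\|^2}.
\tag{14}
$$

*Step 2: the noise dominates.* Let $\Gamma=\sum_i(\delta_i-\theta)v_i$. Since $w_i=1-\theta-(q_i-\theta)$, (13) gives

$$
\sum_iw_i(\delta_i-\theta)v_i\ge(1-\theta)\Gamma-\sqrt\kappa\,\|e\| .
$$

Since $e_i^2=2av_i+(|e_i|-a)_+^2$, it also gives

$$
\sum_i(\delta_i-q_i)e_i^2\le2a\Gamma+2a\sqrt\kappa\,\|e\|+\sum_i\delta_i(|e_i|-a)_+^2 .
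$$

Insert these bounds into (14) and average over $z$. The ghosts are independent of the training set, and $\mathbb E_Q\kappa\le3t$. Hence

$$
2(\mu-a)\mathbb E_Q\Gamma\le\mathbb E_QD+k\,\mathbb E_QT_a+C\mu\sqrt{tn\,\mathbb E_Q(\mathcal E+\mathcal E_n)} .
\tag{15}
$$

*Step 3: conclusion.* Because $\theta n=(1-\theta)k$, the ratio $\Gamma/\{(1-\theta)k\}$ is the ghost average of $v$ minus its training average. Therefore

$$
\mathbb E_Q(\mathcal E-T_a-\mathcal E_n)\le\frac{2a}{(1-\theta)k}\,\mathbb E_Q\Gamma .
$$

Now use (15), together with $2(\mu-a)\ge\mu\ge\max(2a,1/2)$, $\theta\le1/2$ and $a/k\le2K_a/n$. We obtain

$$
\begin{aligned}
\mathbb E_Q\Big(\mathcal E-\mathcal E_n-3T_a-\frac{16K_aD}n\Big)
&\le CK_a\sqrt{\frac tn\,\mathbb E_Q(\mathcal E+\mathcal E_n)}\\
&\le s\,\mathbb E_Q(\mathcal E+\mathcal E_n)+\frac{C'K_a^2t}{sn}.
\end{aligned}
$$

If the constant in (5) is $C'$, this contradicts the failure of (5) throughout $\mathcal A$. ∎

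**Proof of Theorem 1.** Let $t=\ln(n/\eta)$ and $s=\sqrt{t/n}$. By enlarging $C$, we may assume that $s$ is below a small universal constant. We may also assume $\mathcal R_n\le\mathcal R$. Expanding the training error gives

$$
\mathcal R-\mathcal R_n=\mathcal E-\mathcal E_n+\frac2nu^Te(\hat b)+1-\frac{\|u\|^2}n .
\tag{16}
$$

By (F1), we may assume $1-\|u\|^2/n\le Cs$ and $\|u\|\le2\sqrt n$. Since $\mathcal R\ge1$, the latter bound gives $\mathcal E_n\le(\sqrt{\mathcal R_n}+2)^2\le9\mathcal R$. Lemmas 1 and 2 and Proposition 1 now yield

$$
\mathcal R-\mathcal R_n\le3T_a+C(1+K_a^2)(h/n+s)\,\mathcal R .
$$

Finally, $\pi_a\ge c\,e^{-3a^2}$, so $1+K_a^2\le Ce^{7a^2}$. ∎

To control $T_a$ by A2, we first have to exclude very large values of $\mathcal E$.

**Lemma 4.** *Assume A1 and A2. For each $M\ge1$ there are $c>0$ and $M'\ge1$, depending only on $(r,\tau,M)$, such that for $n\ge1/c$,*

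$$
\mathrm P\{\mathcal E_n\le M,\ D\le cn,\ \mathcal E\ge M'\}\le e^{-cn}.
$$

**Proof.** Suppose $\mathcal E(b)\ge1$, and put $U=(x^Tb-m)/\sqrt{\mathcal E(b)}$. Then $\mathbb EU^2=1$. Jensen's inequality and A2 give $\mathbb E|U|^{2r}\le(2\tau)^r$. By Hölder's inequality, $\mathbb E|U|\ge2c_0$ for some $c_0=c_0(r,\tau)>0$.

Take $k=\lfloor\theta_0n\rfloor$, with the constant $\theta_0$ so small that

$$
\sqrt{2\theta}\le c_0,\qquad \mu c_0\ge\sqrt{2M}+3 .
$$

Let $\mathcal A$ be the event in the lemma. Suppose that $\mathrm P(\mathcal A)>e^{-cn}$, and form the ghost sample. In this proof, $o(n)$ means $n$ times a quantity that tends to zero with $c$, uniformly in $n\ge1/c$. By (13), $\mathbb E_Q\kappa=o(n)$.

Given $z$, choose $\delta^0$ in the conditional support to maximize $\Lambda(b_\delta)$. Let $S$ be its training set and $b^0$ its estimator. Let $e^0$ be its error vector on $S$, extended by zero. Then $\|e^0\|^2\le Mn$.

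For each $\delta$ in the support, convexity shows that

$$
b^0+(b_\delta-b^0)/\sqrt{\mathcal E(b_\delta)}
$$

has penalty at most $\Lambda(b^0)$. Its error vector on $S$ is $e^0+d$, where

$$
\|d-\xi_S\|\le2\sqrt{Mn/M'},\qquad
\xi_i=\frac{\delta_i(x_i^Tb_\delta-m_i)}{\sqrt{\mathcal E(b_\delta)}},
$$

and $\xi_S$ is $\xi$ restricted to $S$. Use these points in (12) for $b^0$. If $M'$ is large enough in terms of $M$ and $\theta_0$, then

$$
\begin{aligned}
cn&\ge\mathbb E_g\max_\delta\{2(g-e^0)^Td-\|d\|^2\}\\
&\ge\mathbb E_g\max_\delta\{2(g-e^0)^T\xi_S-2\|\xi\|^2\}-k .
\end{aligned}
$$

Apply Lemma 3 with $\phi_i=|\cdot|$ and average over $z$. The vector $\xi$ is supported on the ghosts, and $\mathbb E_Q\|\xi\|^2=k$. Thus

$$
cn\ge2\mu\,\mathbb E_Q\|\xi_S\|_1-2\,\mathbb E_Q\sum_i|e_i^0\xi_i|-3k-o(n).
\tag{17}
$$

Let $B=\{i:q_i>2\theta\}$. By (13), $\mathbb E_Q|B|=o(n)$. Since $\mathbb E_Q\sum_i|\xi_i|^{2r}\le(2\tau)^rk$, Hölder's inequality gives $\mathbb E_Q\sum_{i\in B}\xi_i^2=o(n)$. For $i\notin B$ we have $\mathbb E_z|\xi_i|\le(2\theta\,\mathbb E_z\xi_i^2)^{1/2}$. Consequently, for any vector $f=f(z)$ with $\|f\|^2\le F\le Mn$,

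$$
\mathbb E_Q\sum_i|f_i\xi_i|\le\sqrt{2\theta Fk}+o(n).
$$

Taking $f=e^0$ bounds the expected sum in (17) by $\sqrt{2M}\,k+o(n)$. Taking $f=\delta^0$, and using $\mathbb E_Q\|\xi\|_1\ge2c_0k$, gives $\mathbb E_Q\|\xi_S\|_1\ge c_0k-o(n)$.

Hence (17) implies $cn\ge3k-o(n)$. This is false when $c$ is small enough. ∎

**Proof of Theorem 2.** By enlarging $C$, it is enough to treat $\omega\le\omega_0$ for a small constant $\omega_0(r,\tau,M)$. In particular, we may assume $t=\ln(n/\eta)\le\omega_0^2n$. Each exponentially small probability below is then at most a small fraction of $\eta$.

On $\{\|u\|\le2\sqrt n\}$ we have $\mathcal E_n\le(\sqrt M+2)^2$. Lemma 2 gives $D\le C\omega_0n$. By Lemma 4, $\mathcal R$ is bounded by a constant depending on $(r,\tau,M)$. Thus, for every $a>0$,

$$
T_a\le a^{2-2r}\,\mathbb E|x^T\hat b-m|^{2r}\le\tau^ra^{2-2r}\mathcal R^r\le Ca^{2-2r}\mathcal R .
$$

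Apply Theorem 1 simultaneously for $a=1,\dots,n$, and choose

$$
a=\Big\lfloor\sqrt{\ln(1/\omega)/14}\Big\rfloor .
$$

This gives $\mathcal R-\mathcal R_n\le C(\sqrt\omega+a^{2-2r})\mathcal R$, which implies (7). ∎

**Proof of Theorem 3.** Apply A2 to $b=\beta+jd$ and let $j\to\infty$. This shows that $\mathbb E|x^Td|^{2r}\le\tau^r(d^T\Sigma d)^r$ for every $d$. Hence

$$
T_a\le\tau^ra^{2-2r}\mathcal E^r .
\tag{18}
$$

(i) Put $\rho=(h+t)/n$, so that $1/n\le\rho\le c$. Lemmas 2 and 4 give $D\le Cn\rho$ and $\mathcal E\le M'$. Let $s=\alpha/12$, and define $A$ by $A^{2r-2}=\tau^r/s$.

Apply Proposition 1 simultaneously to all positive multiples $a$ of $1/n$ up to $A\sqrt{M'}+1$. Choose the one with

$$
A\sqrt{\mathcal E}<a\le A\sqrt{\mathcal E}+1/n .
$$

By (18), $T_a\le s\mathcal E$. Since $a$ is bounded, $K_a\le Ca\le C'(\sqrt{\mathcal E}+\rho)$. The last two terms of (5) are therefore at most

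$$
C(\sqrt{\mathcal E}+\rho)\rho+C(\mathcal E+\rho^2)\rho\le s\mathcal E+C'\rho^2,
$$

provided that $c$ is small. So $(1-5s)\mathcal E\le(1+s)\mathcal E_n+C\rho^2$, which gives (8).

(ii) Lemma 1 with $s=1/2$, together with $\|u\|\le2\sqrt n$, gives

$$
h/n\le4\sqrt{\mathcal E_n}+\mathcal E_n+Ct/n .
\tag{19}
$$

If $\mathcal E_n$ and $t/n$ are small enough, the condition of part (i) holds. Substituting (19) into (8) gives (9). We take $c$ to be the smaller of the constants required in the two parts. ∎

**Proof of Corollary 1.** Take $t$ of order $\ln n$. By (19) and (9), $h/n=o_P(1)$ and $\mathcal E=O_P(n^{-1/(2r)})$. By (18), $T_1=O_P(n^{-1/2})$.

Use Lemmas 1 and 2 and Proposition 1 in (16), with $a=1$ and $s=n^{-1/2+1/(4r)}$. The result is

$$
\mathcal R-\mathcal R_n\le Ch/n+O_P(n^{-1/2}).
$$

Since $\epsilon\ge(h+\ln n)/n$, the right side is $o_P(\sqrt\epsilon)$. As $\mathcal R\ge1$, it is at most $\sqrt\epsilon\,\mathcal R$ with probability tending to one. ∎

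**Proof of Corollary 2.** Take $t$ of order $\ln n$, so that all the bounds used hold simultaneously on the grid. At the minimizer of $\mathcal E_n(b_\lambda)$, (19) gives $h/n\to0$, and $\mathcal R_n\to1$. The minimum of the SRM criterion is therefore at most $1+o_P(1)$.

Consider any $\lambda$ with a finite criterion, and put $\gamma=h_\lambda/n$. From $\epsilon<1$ we get

$$
(\ln n)/n<1-\gamma+\gamma\ln\gamma\le(1-\gamma)^2 .
$$

Thus $t=o(n-h_\lambda)$ uniformly. Let $\hat u=Y-Xb_\lambda$. For fixed small $s>0$, the residual version of (11) gives

$$
u^T\hat u\ge(1-s)(n-h_\lambda)-s\|\hat u\|^2-t/s .
$$

If $\|\hat u\|^2\le n-h_\lambda$, this is eventually at least $(1-3s)(n-h_\lambda)$, and we apply the Cauchy–Schwarz inequality. Otherwise $\mathcal R_n\ge1-\gamma$. Since $s$ is arbitrary, in both cases

$$
\mathcal R_n(b_\lambda)\ge(1-o_P(1))(1-\gamma)^2 .
$$

On $(0,1]$ we have $1-2\ln w\ge(2-w)^2$: the difference vanishes at $w=1$ and has derivative $-2(1-w)^2/w$. Taking $w=\sqrt\gamma$ gives $1-\sqrt\epsilon\le(1-\sqrt\gamma)^2$, which is also clear for $\gamma=0$. Hence the criterion is uniformly at least

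$$
(1-o_P(1))(1+\sqrt\gamma)^2 .
$$

It follows that $h_{\hat\lambda}/n\to0$ and $\mathcal R_n(b_{\hat\lambda})\le1+o_P(1)$. Lemma 1 with $s=1/4$ now gives, at $\hat\lambda$,

$$
\mathcal E_n=\mathcal R_n-\|u\|^2/n+2u^Te/n\le\mathcal E_n/2+o_P(1).
$$

So $\mathcal E_n\to0$, and (9) completes the proof. ∎

**Proof of Corollary 3.** Put $U_\lambda=\mathcal E_n(b_\lambda)+\alpha h_\lambda/n$. The criterion minus $\|u\|^2/n$ equals

$$
U_\lambda-2\{u^Te(b_\lambda)-h_\lambda\}/n .
$$

By Lemma 1 with $s=\alpha^2/16$, this differs from $U_\lambda$ by at most $\alpha U_\lambda/8+Ct/n$, simultaneously on the grid. Thus $U_{\tilde\lambda}\le(1+\alpha/3)\mathcal E_*+Ct/n$.

For small $c$, Theorem 3(i) applies with $\alpha/3$ in place of $\alpha$, and its remainder is at most $\alpha(h_{\tilde\lambda}+t)/n$. Therefore

$$
\mathcal E(b_{\tilde\lambda})\le(1+\alpha/3)U_{\tilde\lambda}+t/n .
$$

Finally, $(1+\alpha/3)^2\le1+\alpha$. ∎

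**Proof of Proposition 2.** Put $a=4\sqrt{\ln n}$, $\pi=a^{-2r}$ and $L=\lceil n^{12r}\rceil$. Let $W$ equal $0$ with probability $1-\pi$, and each of $1,\dots,L$ with probability $\pi/L$. Let $\xi_0,\dots,\xi_L$ be independent symmetric signs, independent of $W$. Define

$$
m=a\mathbf 1\{W\ne0\}+\xi_0,\qquad f_j=\mathbf 1\{W=j\}+L^{-1/(2r)}\xi_j .
$$

The regressors are $x_0=m/n^3$ and

$$
x_A=\Big(1-\frac{|A|}{n^3}\Big)\sum_{j\in A}f_j,\qquad A\subseteq\{1,\dots,L\},\quad 1\le|A|\le n .
$$

Thus A1 and A3 hold.

*The moment condition.* For $f=c_0m+\sum_jc_jf_j$, write $c=(c_1,\dots,c_L)$. The signs give

$$
\mathbb Ef^2\ge c_0^2+L^{-1/r}\|c\|^2 .
$$

Khintchine's inequality and $\pi a^{2r}=1$ give

$$
(\mathbb E|f|^{2r})^{1/(2r)}\le2|c_0|+C_rL^{-1/(2r)}\|c\| .
$$

Every $y-x^Tb$ has the form $u+f$. Hence A2 holds with $\tau$ depending only on $r$.

*The solution.* Let $I=\{i:W_i\ne0\}$ and $A^*=\{W_i:i\in I\}$, and take $\lambda_n=a\pi$. With probability tending to one, $|I|=(1+o(1))\pi n$ and

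$$
|y_i-a\mathbf 1\{i\in I\}|\le0.4a\quad\text{for all }i .
$$

The average of $y_i$ over $I$ is $a+o_P(1)$. Each entry of $x_A$ is within $n^{-5}$ of $(1-|A|/n^3)\mathbf 1\{W_i\in A\}$.

Solve (1) using only the variable $x_{A^*}$. Its coefficient is $b^*=(\frac12+o_P(1))a$. Its residual $\hat u$ satisfies

$$
x_{A^*}^T\hat u=n\lambda_n/2,\qquad \max_i|\hat u_i|\le a,\qquad \min_{i\in I}\hat u_i\ge a/20 .
$$

For every $A$, the inner product $x_A^T\hat u$ is within $an^{-4}$ of the nonnegative number

$$
\Big(1-\frac{|A|}{n^3}\Big)\sum_{i:W_i\in A}\hat u_i .
$$

If $A$ strictly contains $A^*$, this number is below its value at $A^*$ by at least $a/(20n^3)$. If $A$ omits an element of $A^*$, it is below that value by at least $a/20-a/n$. Also $|x_0^T\hat u|=o(1)$.

The optimality conditions therefore hold strictly for all the other variables. So this one-variable fit is the unique Lasso solution.

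*The errors.* We have $\mathbb Ey^2=2+\pi a^2$. On a new observation, $x_{A^*}$ has root mean square $O(n^{-5})$, so $\mathcal R=\mathbb Ey^2+o(1/n)$. On the sample,

$$
\mathcal R_n=\frac{\|Y\|^2}n-\frac1n\sum_{i\in I}\big(2y_ib^*-b^{*2}\big)+o_P(1/n)
=\mathbb Ey^2-\big(\tfrac34+o_P(1)\big)\pi a^2 .
$$

Since $\pi a^2=(16\ln n)^{1-r}$, the stated gap follows. Finally, $|b^*x_{A^*}-m|\le a+2$ everywhere for large $n$, so $T_{a+2}=0$. ∎

## Appendix 2

**SRM-Lasso algorithm**

1. Fix a grid of penalties before looking at the data.
2. For each $\lambda$ in the grid, compute $b_\lambda$ on the full sample. Record its training error and the rank $h_\lambda$ of the selected columns.
3. Set $\epsilon_\lambda=\{h_\lambda\ln(n/h_\lambda)+h_\lambda+\ln n\}/n$, with the first term equal to zero when $h_\lambda=0$.
4. Return the $b_\lambda$ that minimizes $\mathcal R_n(b_\lambda)/(1-\sqrt{\epsilon_\lambda})_+$.
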